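# A Dichotomy for Tight Formulations of the Unit Commitment Problem with Limits on the Number of Start-ups

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which convex hull descriptions of a single time-invariant unit remain exact when the number of start-ups in given time windows is limited. If the unit's production profiles have a simple exchange property, any family of limits can be added without losing exactness. Otherwise, one limit of two start-ups already destroys it. Moreover, a rolling limit of $K$ start-ups in any $L$ periods, with $K$ and $L$ part of the input, then makes linear optimization strongly NP-hard and can force linear formulations of size $2^{\Omega(\sqrt T)}$ for $T$ periods. For the formulation of Gentile, Morales-España and Ramos, with start-up and shut-down capabilities below the maximum output, the first case holds exactly when the minimum up time is at least two. For minimum up time one and positive minimum output, hardness holds even with time-invariant costs, provided that prices may be negative.

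*Keywords:* Unit Commitment (UC), Convex hull description, Start-up limits, Extension complexity.

## 1. Introduction

Tight Unit Commitment (UC) models are built from convex hull descriptions of a single unit. Such descriptions are known for minimum up and down times [18], for bounded up and down times [17], and, in extended form, for ramping [9, 14]; see [7] for a recent overview. Gentile, Morales-España and Ramos [11] gave a description with $O(T)$ constraints, called *TC*, for units with start-up and shut-down capabilities. They proposed it as a core to which other constraints can be added. Their proof is immediate for a minimum up time $TU\ge2$, whereas $TU=1$ needs different inequalities and a much longer argument. The two resulting formulations look equally good.

We ask whether they are equally good as a core. The added constraint that we consider is a limit on the number of start-ups, per day, per week, or in a rolling window as in [12].

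The main contribution is a complete answer for all time-invariant units given by minimum up and down times and one polytope of production profiles for each run length. Units with an *exchange property* accept every family of start-up limits with no further inequalities (Theorem 4). For every other unit, rolling limits lead to strong NP-hardness and to a $2^{\Omega(\sqrt T)}$ lower bound on the size of linear extended formulations (Theorem 7). In particular:

- When both capabilities are below the maximum output, the case distinction of [11] is exactly this boundary. Under a rolling limit, the self-UC problem is a small linear program for generators 1–7 of [11, Table 1]. It is strongly NP-hard for each of generators 8–10 if prices may be negative (Theorem 9).
- A unit with equal ramp rates smaller than its operating range is on the hard side for every $TU$ (Proposition 3).

All the NP-hardness results take the parameters of the rolling limit as input. If the profiles have descriptions of polynomial size, the exponent $\sqrt T$ is optimal up to a logarithmic factor, and there is a polynomial-time approximation scheme (Proposition 10).

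The closest positive results are those of Buchheim and Hügging [6], who treat one bound on the total number of switches of a binary sequence, and of Yu et al. [19], who add maximum up times to the model with a start-up capability. In cumulative variables, both up and down times [17] and window sums [4] become difference constraints. This fact and [11, Lemma 4] would suffice for *TC* with $TU\ge2$, but they do not identify the boundary. On the negative side, the hardness results of [3] use many units, and that of [5] uses general linear constraints on the switching times. Here the unit is single and fixed. To our knowledge, both the characterization and the lower bounds are new.

Section 2 fixes the notation and Section 3 presents the model. Section 4 proves the dichotomy. Section 5 treats the self-UC problem and the upper bounds, and Section 6 concludes.

## 2. Notation

Periods are indexed by $t=1,\dots,T$. All data are rational. Constants in asymptotic bounds may depend on the unit.

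### 2.1. Parameters

- $\overline P,\underline P$: maximum and minimum output, with range $R=\overline P-\underline P>0$.
- $SU,SD\in[\underline P,\overline P]$: start-up and shut-down capabilities.
- $TU,TD\ge1$: integer minimum up and down times.
- $RU,RD>0$: ramp rates, when present.

### 2.2. Variables

- $u_t,v_t,w_t\in\{0,1\}$: the unit is online, starts up, or shuts down in period $t$.
- $p_t$: production above $\underline P$ in period $t$.

## 3. Modeling Runs and Start-up Limits

A *unit* consists of $TU$, $TD$, and a nonempty polytope $D_\ell\subseteq[0,R]^\ell$ for each $\ell\ge TU$. This polytope contains the profiles that can be produced in a run of $\ell$ periods. The *run* $[s,e)$ starts up at $s$, is online in $s,\dots,e-1$, and shuts down at $e$. We write $D(s,e)$ for the copy of $D_{e-s}$ placed on these periods, with zeros elsewhere.

A *schedule* consists of runs $[s_1,e_1),\dots,[s_n,e_n)$, where $n\ge0$, $s_1\ge2$ and $e_n\le T$, and of a vector $p$, such that

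$$e_i-s_i\ge TU,\qquad s_{i+1}-e_i\ge TD,\qquad p\in\textstyle\sum_i D(s_i,e_i).\tag{1}$$

We identify it with its vector $(u,v,w,p)$. Three kinds of unit serve as examples.

- The *TC unit* has $D_\ell=\{p\in[0,R]^\ell: p_1\le SU-\underline P,\ p_\ell\le SD-\underline P\}$.
- The *ramping unit* is the TC unit with the further constraints $-RD\le p_{i+1}-p_i\le RU$ in $D_\ell$.
- A *trajectory unit* has $D_\ell=\{p:0\le p_i\le\min(a_i,b_{\ell+1-i})\}$. Here $a$ and $b$ are nondecreasing sequences in $[0,R]$, with $a_i<R$ exactly for $i\le\alpha$ and $b_j<R$ exactly for $j\le\beta$. The TC unit is the case $\alpha,\beta\le1$.

A *start-up limit* is an inequality

$$\textstyle\sum_{t\in I}v_t\le K_I,\tag{2}$$

where $I$ is an interval of periods and $K_I$ is a nonnegative integer. The *rolling limit* $(K,L)$, with $K,L\ge1$, allows at most $K$ start-ups in any $L$ consecutive periods. Equivalently,

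$$s_{i+K}-s_i\ge L\qquad i=1,\dots,n-K.\tag{3}$$

Let $C_T$ be the convex hull of all schedules, and let $C_T[\mathcal L]$ be the convex hull of those satisfying a family $\mathcal L$ of limits. We call $\mathcal L$ *free* if

$$C_T[\mathcal L]=\{x\in C_T: x\text{ satisfies }\mathcal L\}.$$

In [11] the unit may also be online in period 1 or $T$, as part of a run that extends beyond the horizon. Theorem 5 of [11] states that the constraints of *TC* describe the convex hull of that set. Our $C_T$ is its face $u_1=u_T=0$, so negative results carry over directly. Positive results are transferred in Corollary 5.

## 4. Strength of the Start-up Limits

**Definition 1.** A unit has the *exchange property* if

$$D(s,e+1)+D(s+1,e)\subseteq D(s,e)+D(s+1,e+1)\quad\text{whenever }e-s\ge TU+1.\tag{4}$$

In words, whatever two nested runs can produce together can also be produced after they swap their shut-down times.

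Let $h_\pi(s,e)=\max\{\pi p:p\in D(s,e)\}$. Inclusion of polytopes can be tested on support functions, so (4) is equivalent to the Monge-type inequalities

$$h_\pi(s,e+1)+h_\pi(s+1,e)\le h_\pi(s,e)+h_\pi(s+1,e+1)\quad\text{for all }\pi.\tag{5}$$

Suppose that $s<s'<e'<e$ and $e'-s'\ge TU$. Summing (5) over all pairs in $[s,s')\times[e',e)$ shows that the exchange property implies

$$D(s,e)+D(s',e')\subseteq D(s,e')+D(s',e).\tag{6}$$

**Proposition 2.** *A trajectory unit has the exchange property if and only if $TU\ge\alpha+\beta$. In particular, the TC unit has it if and only if $TU\ge2$ or $\max(SU,SD)=\overline P$.*

*Proof.* The sets in (4) are boxes with lower corner $0$, so it suffices to compare upper bounds period by period. Put $a_0=b_0=0$. In period $t=s+i=e-j$ the condition is

$$\min(a_{i+1},b_{j+1})+\min(a_i,b_j)\le\min(a_{i+1},b_j)+\min(a_i,b_{j+1}).$$

It is required for all $i,j\ge0$ with $i+j\ge TU+1$. It holds with equality if $i>\alpha$ or $j>\beta$, which covers all cases when $TU\ge\alpha+\beta$. Otherwise $(i,j)=(\alpha,\beta)$ is admissible, and there the left side exceeds the right side by $R-\max(a_\alpha,b_\beta)>0$. □

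**Proposition 3.** *A ramping unit with $RU=RD<R$, or with $RU+RD\le R$, does not have the exchange property, for any $TU$, $TD$, $SU$ and $SD$.*

*Proof.* Let $g$ be the largest rational of which both $RU$ and $RD$ are integer multiples. In both cases $RU+RD-g<R$. Put $\varepsilon=R-(RU+RD-g)$.

Set $q_1=0$. Let $q_{t+1}=q_t-RD$ if $q_t\ge RD$, and $q_{t+1}=q_t+RU$ otherwise. This is a rotation modulo $RU+RD$, so it stays in $[0,R-\varepsilon]$ and returns to $0$ periodically. Choose $m\ge TU$ with $q_m=0$. Then $q=(q_1,\dots,q_m)\in D(1,m+1)$.

Define $p_t=q_t+\varepsilon$ for $1\le t\le m$, $p_0=\varepsilon+RD$ and $p_{m+1}=\varepsilon+RU$. These values lie in $[0,R]$. Extend $p$ on both sides by feasible ramps from and to zero. This gives $p\in D(s,e)$ with $s\le0$ and $e\ge m+2$; the origin of time is irrelevant here.

If (6) held, then $p+q=p'+q'$ with $p'\in D(s,m+1)$ and $q'\in D(1,e)$. On $1,\dots,m$ every increment of $p+q$ equals $2RU$ or $-2RD$. Hence $p'=p-c$ and $q'=q+c$ there, for some constant $c$. Since $p'_0=p_0$, the ramp-down limit gives $c\le0$. Since $q'_{m+1}=p_{m+1}$, the ramp-up limit gives $c\ge\varepsilon$, a contradiction. □

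The positive half of the dichotomy combines uncrossing with the classical round-robin assignment of intervals. Related decompositions for identical generators, without start-up limits, appear in [15].

**Theorem 4.** *If a unit has the exchange property, then every family of start-up limits is free, for every $T$.*

*Proof.* Let $x$ be a vertex of $\{x\in C_T:x\text{ satisfies }\mathcal L\}$. It is rational, so it is the average of $N$ schedules for some $N$. Pool their runs, each with its production profile.

As long as two runs satisfy $s<s'<e'<e$, use (6) to replace $[s,e)$ and $[s',e')$ by $[s,e')$ and $[s',e)$ with the same total production. The totals of $u$, $v$ and $w$ do not change. The sum over all runs of the product of their endpoints increases by $(s'-s)(e-e')$, so the process stops. The runs can then be numbered so that $s_1\le s_2\le\cdots$ and $e_1\le e_2\le\cdots$. Assign run $i$ to schedule $i \bmod N$.

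We first check the minimum down time. For each $t$, the number of runs with $s_i\le t<e_i+TD$ is

$$|\{i:s_i\le t\}|-|\{i:e_i+TD\le t\}|.$$

The exchanges do not affect this number, and initially it is at most $N$. If $s_{i+N}<e_i+TD$, then the $N+1$ runs $i,\dots,i+N$ would all be counted at $t=s_{i+N}$. Hence each new schedule satisfies (1).

The runs that start in an interval $I$ of $\mathcal L$ have consecutive numbers, and there are at most $NK_I$ of them. Each new schedule therefore receives at most $K_I$. The new schedules have average $x$, so $x\in C_T[\mathcal L]$. The reverse inclusion is trivial. □

**Corollary 5.** *If $TU\ge2$ or $\max(SU,SD)=\overline P$, the constraints of TC together with any start-up limits describe the convex hull of their feasible solutions.*

*Proof.* Add $TU+1$ periods at each end of the horizon. Given a feasible solution of *TC*, prolong any run containing period 1 or $T$ by $TU$ periods beyond that end, with $p_t=0$ in the new periods. The result is a schedule on the longer horizon. Conversely, every such schedule restricts to a feasible solution of *TC*. The limits involve only the original variables. The statement thus follows by projection from Proposition 2, Theorem 4 and [11, Theorem 5]. □

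For the negative half we fold the time axis into rows of $K$ runs. A *board* is an array with $H$ rows and $K$ columns and the following structure.

- Each column is partitioned into *bars* of at most six consecutive cells. A column is *plain* if all its bars are single cells.
- Each pair of horizontally adjacent cells has one of the labels $\le$, $=$, $\ne$. The label $\ne$ occurs only between two plain columns.

A *solution* of the board is a 0/1 array that is constant on bars and satisfies all labels, read from left to right. Let $Y$ be the set of solutions, and assume $Y\neq\emptyset$.

**Lemma 6.** *Fix a unit without the exchange property. For each board there are $L=O(K)$ and $T_0=O(HK)$ such that, for $T\ge T_0$ and the rolling limit $\mathcal L=(K,L)$, a face of $C_T[\mathcal L]$ projects onto $\operatorname{conv}Y$. Maximizing an integer linear function over $Y$ reduces in polynomial time to linear optimization over $C_{T_0}[\mathcal L]$, with polynomial growth of the coefficients.*

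*Proof.* Let (5) fail for some $\pi$, supported on $s,\dots,e$, and put $\ell=e-s\ge TU+1$. For $y,z\in\{0,1\}$ write $h(y,z)=h_\pi(s+y,e+z)$. Then

$$\Delta=h(0,1)+h(1,0)-h(0,0)-h(1,1)>0.$$

Define $\lambda(y,z)=h(y,z)$ if $y\ne z$, and $\lambda(y,z)=h(y,z)+\Delta/2$ if $y=z$. The two diagonal sums of $\lambda$ agree, so $\lambda$ is affine. Scale $\pi$ to be an integer vector that takes even integer values at all vertices of the four polytopes in (4).

Let $G=\ell+TD$, so that $G\ge TU+TD+1$. Put $\xi_1=1$. Let $\xi_{j+1}=\xi_j+G$ if columns $j$ and $j+1$ are both plain, and $\xi_{j+1}=\xi_j+G+5$ otherwise. Let $L=\xi_K+G+5$. Give cell $(r,j)$ the number $i=(r-1)K+j$ and the time

$$\sigma_i=(r-1)L+\xi_j+\operatorname{top}(r,j),$$

where $\operatorname{top}(r,j)\in[r-5,r]$ is the first row of its bar. These times have two properties:

- $\sigma_{i+1}-\sigma_i\ge G$, with equality across a label $\ne$.
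- $\sigma_{i+K}-\sigma_i=L$ if cells $i$ and $i+K$ share a bar, and $\sigma_{i+K}-\sigma_i\ge L+1$ otherwise.

Define a set $E_i$ of shut-down times according to the label to the right of cell $i$:

$$E_i=\begin{cases}\{\sigma_i+TU,\ \sigma_{i+1}+1-TD\}&\text{for the labels }\le\text{ and }=,\\ \{\sigma_i+\ell,\ \sigma_i+\ell+1\}&\text{for the label }\ne,\\ \{\sigma_i+TU+1\}&\text{in the last column.}\end{cases}$$

Put $T_0=\sigma_{HK}+TU+1$ and $\sigma_{HK+1}=\infty$. Then $E_i\subseteq(\sigma_i,\sigma_{i+1}]$ for all $i$.

*First face.* Set $v_t=0$ outside the pairs $\{\sigma_i,\sigma_i+1\}$ and $w_t=0$ outside the sets $E_i$. Make the valid inequalities $v_{\sigma_i}+v_{\sigma_i+1}\le1$ tight. This defines a face $F_1$.

A schedule in $F_1$ has $HK$ runs, with $s_i=\sigma_i+y_i$ and $y_i=v_{\sigma_i+1}$. Its shut-down time $e_i$ lies in $(\sigma_i,\sigma_{i+1}]$, and hence in $E_i$. When $|E_i|=2$, let $z_i$ be the variable $w_t$ of the later time in $E_i$. By the two properties above, the timing constraints in (1) and (3) are equivalent to

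$$\begin{aligned}&y_i\le z_i\le y_{i+1}&&\text{for the labels }\le\text{ and }=,\\ &z_i\le y_{i+1}&&\text{for the label }\ne,\\ &y_i\le y_{i+K}&&\text{inside a bar.}\end{aligned}\tag{7}$$

For a label $\ne$, only run $i$ is online during $\sigma_i,\dots,\sigma_i+\ell$. Let $\pi^i$ be $\pi$ shifted to these periods. Then

$$\pi^ip\le\lambda(y_i,z_i)\tag{8}$$

is valid on $F_1$, and equality can be attained exactly when $y_i\ne z_i$.

*Second face.* Within $F_1$, make (8) tight, and make (7) tight except for the labels $\le$. Every schedule in the resulting face $F_2$ has $y\in Y$. Conversely, each $y\in Y$ extends to a schedule in $F_2$: take $z_i=y_{i+1}$, and for the labels $\ne$ take profiles that maximize $\pi^i$. Thus $F_2$ projects onto $\operatorname{conv}Y$.

*Optimization.* Let $\varphi_1$ and $\varphi_2$ be the sums of the slacks set to zero in the two steps. The function $\varphi_1$ is a nonnegative integer on all schedules. The function $\varphi_2$ is a nonnegative integer on the vertices of $F_1$, and $|\varphi_2|\le\Phi$ on all schedules for some $\Phi=O(T_0)$. For an integer vector $f$, put $M=\|f\|_1+1$. Every vertex maximizing

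$$fy-M\varphi_2-M(\Phi+1)\varphi_1\tag{9}$$

then lies in $F_2$ and maximizes $fy$ over $Y$. □

The *extension complexity* of a polytope is the least number of inequalities in a linear extended formulation. It does not increase under taking faces or projections. The correlation polytope $\mathrm{COR}(n)=\operatorname{conv}\{aa^{\top}:a\in\{0,1\}^n\}$ has extension complexity at least $1.5^n$ [13]; the first exponential bound is in [8]. Linear optimization over it is strongly NP-hard, since it includes the unweighted maximum cut problem [10].

**Theorem 7.** *Fix a unit without the exchange property.*

1. *For all large $T$, the single limit $\sum_t v_t\le2$ is not free.*
2. *For all large $T$, there is a rolling limit $\mathcal L$ with $K,L=O(\sqrt T)$ such that $C_T[\mathcal L]$ has extension complexity $2^{\Omega(\sqrt T)}$.*
3. *Given $T$, a rolling limit and a linear function of $(u,v,w,p)$, finding an optimal schedule is strongly NP-hard.*

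*Proof.* We use two claims.

**Claim 1.** The limit $\sum_t v_t\le2$ is not free for large $T$.

*Proof of Claim 1.* Choose $p\in D(s,e+1)$ and $q\in D(s+1,e)$ whose sum violates (4), far enough from both ends of the horizon. Consider two schedules. The first has the single run $[s,e+1)$ with profile $p$. The second has the run $[s+1,e)$ with profile $q$, an *early* run that shuts down at $s+1-TD$, and a *late* run that starts at $e+TD$. Their midpoint satisfies $\sum_t v_t=2$.

Suppose that the midpoint is a convex combination of schedules with at most two start-ups. Each of them has exactly two, and uses only start-up and shut-down times that occur above. The valid inequalities $v_s+v_{s+1}\le1$ and $w_e+w_{e+1}\le1$ are tight at the midpoint. So each schedule has a middle run that starts in $\{s,s+1\}$ and shuts down in $\{e,e+1\}$. Its other run is either the early or the late one, and each of the two types has total weight $1/2$.

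The early run forces the middle run to start at $s+1$. The late run forces it to shut down at $e$. Since $v_s=w_{e+1}=1/2$, the middle run must be $[s+1,e+1)$ in the early type and $[s,e)$ in the late type. Comparing production in periods $s,\dots,e$ gives $p+q\in D(s,e)+D(s+1,e+1)$, a contradiction. **End of Claim 1.**

**Claim 2.** For each $n$ there is a board with $H=6n$ and $K=30n+1$ such that a face of $\operatorname{conv}Y$ projects onto $\mathrm{COR}(n)$.

*Proof of Claim 2.* We use a planar crossover in the spirit of Lichtenstein [16]. Crossovers were used for extension complexity on grids in [1]. Consider the following equations in binary variables:

$$\begin{aligned}a&=c_1+c_2,&b&=c_2+c_3,&m&=c_1+c_2,\\ 1-a'&=c_3+c_4,&1-b'&=c_4+c_1,&1-m&=c_3+c_4.\end{aligned}\tag{10}$$

They force exactly one $c_k$ to equal 1. Each pair $(a,b)$ extends to exactly one solution, and that solution has $a'=a$, $b'=b$ and $c_2=ab$.

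A *literal* is a variable or its complement. Each equation says that three literals sum to 1. Replace it by the three inequalities saying that any two of these literals sum to at most 1. This gives 16 distinct inequalities. Their pairs of variables are exactly the pairs that are consecutive in some row of the following tile, when dots are skipped:

$$\begin{matrix}a&\cdot&c_2&b&c_3&\cdot&a'\\ a&\cdot&c_2&\cdot&c_3&\cdot&a'\\ a&c_1&c_2&m&c_3&c_4&a'\\ a&c_1&\cdot&m&\cdot&c_4&a'\\ a&c_1&\cdot&\cdot&\cdot&c_4&a'\\ a&c_1&\cdot&b'&\cdot&c_4&a'\end{matrix}$$

The cells of each variable form a bar, and each dot is a bar by itself. Arrange $n\times n$ tiles. Horizontally adjacent tiles share their boundary column. The cell $b'$ of a tile forms one bar with the cell $b$ just below it.

Now insert four plain columns between any two adjacent columns. This creates five labels between formerly adjacent cells. If the right cell is a dot, all five are $=$. Otherwise use the labels $(=,*,\le,*,=)$, where each $*$ is $=$ or $\ne$. This pattern can express any inequality of the form "left literal $\le$ right literal", and we choose the one belonging to that pair of variables.

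On $Y$, each triple of literals in (10) sums to at most 1. Requiring equality defines a face on which (10) holds in every tile. On that face, tile row $i$ carries an arbitrary bit $a_i$, tile column $j$ carries an arbitrary bit $b_j$, and tile $(i,j)$ contains $a_ib_j$. Making the inequalities $a_i+b_i-2a_ib_i\ge0$ tight gives a face that projects onto $\mathrm{COR}(n)$. **End of Claim 2.**

Part 1 is Claim 1. Lemma 6 and Claim 2 give $K,L=O(n)$ and $T_0=O(n^2)$, which proves part 2. The two faces in Claim 2 are defined by slacks that are integral and of size $O(n^2)$ on $Y$. They can therefore be enforced by polynomially bounded penalties, as in (9). This proves part 3. □

The same construction applies to start-up costs that depend on the offline time, even for units that have the exchange property.

**Corollary 8.** *Fix any unit. Let a restart after $d\ge TD$ offline periods cost $c(d)$, where $c$ is fixed, nondecreasing, bounded and not constant. Given $T$ and a rolling limit, maximizing a linear function minus these costs is strongly NP-hard.*

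*Proof.* Such a function is not convex, so $c(d-1)+c(d+1)<2c(d)$ for some $d\ge TD+1$. In the proof of Lemma 6 take $G=TU+d$. For the label $\ne$ take $E_i=\{\sigma_i+TU,\sigma_i+TU+1\}$. The second line of (7) becomes $y_i\le z_i$, which we make tight.

For this label the next start-up costs $c(d+y_{i+1}-z_i)$. That cost has an affine lower bound which is attained exactly when $z_i\ne y_{i+1}$, and this bound replaces (8). Every other restart cost depends, on $F_1$, either on one bit or on a pair $z_i\le y_{i+1}$. It is therefore affine on $F_1$.

So, on $F_1$, the total restart cost is a known affine function plus the sum of the new slacks. Each positive slack is at least a fixed constant, and the total restart cost is $O(T)$ on all schedules. After cancelling the affine function and rescaling, the penalties in (9) work as before. Claim 2 of Theorem 7 completes the reduction. □

## 5. Complexity of the Self-UC Problem

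### 5.1. Hardness with time-invariant costs

Theorem 7 uses objectives whose coefficients on $v$ and $w$ vary over time. In the self-UC problem of [11] only the prices $\pi_t$ vary:

$$\max\sum_t\Big[(\pi_t-C^{LV})(\underline Pu_t+p_t)-C^{NL}u_t-C^{SU}v_t-C^{SD}w_t\Big].\tag{11}$$

**Theorem 9.** *Fix a TC unit with $TU=1$, $\underline P>0$ and $\max(SU,SD)<\overline P$, and fix nonnegative cost coefficients. Given a rolling limit and prices $\pi_1,\dots,\pi_T$ of arbitrary sign, problem (11) is strongly NP-hard.*

*Proof.* We reduce from an auxiliary packing problem. Items $1,\dots,m$ have positive integer weights $\omega_i$ and profits $\rho_i$. Given integers $n,N$ and a set of *checkpoints* $Q\subseteq\{n,\dots,m\}$, the problem is

$$\max\Big\{\sum_i\rho_ix_i:\ x\in\{0,1\}^m,\ \sum_{i=k-n+1}^{k}\omega_ix_i\le N\ \text{ for all }k\in Q\Big\}.\tag{12}$$

**Claim 1.** Problem (12) is strongly NP-hard.

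*Proof of Claim 1.* Take a graph on the vertices $1,\dots,\nu$. Let $N=1+\dots+\nu$ and $n=\nu+N$. The items are listed in rows of $n$. The first row has weights $1,\dots,\nu$, followed by $N$ items of weight 1.

Reverse the order of $1,\dots,\nu$ by adjacent transpositions, swapping each pair $i<j$ once. For each swap, append two rows that differ from the current row only in the two positions concerned. The first has weights $(i,j-i)$ there if $ij$ is an edge, and $(i,j)$ otherwise. The second has weights $(j,i)$.

Split each appended row into groups: the two positions concerned, the last $N$ positions, and each other position alone. The checkpoints are the end of the first row and the end of every group.

Subtract consecutive constraints of (12). This shows that all of them are tight exactly when the first row has selected weight $N$ and each group has the same selected weight as the same positions in the preceding row. The four subset sums of $(i,j)$ are distinct. The pair $(i,j-i)$ can realize $0$, $i$ and $j$, but not $i+j$. So the vertex set selected in the first row is preserved through all swaps. It extends to a selection with all constraints tight exactly when it is a stable set.

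Take as objective $\nu+1$ times the sum of all left-hand sides, plus $x_1+\dots+x_\nu$. All profits are positive and polynomially bounded. The optimum is $(\nu+1)N|Q|$ plus the stability number of the graph. **End of Claim 1.**

We ignore $C^{NL}$, $C^{SU}$ and $C^{SD}$ for now, and call $\pi_t-C^{LV}$ the *margin*. A *chain* of weight $\omega\ge0$ is a time interval that begins and ends with a *peak* period and contains $\omega+1$ peaks, with gaps of exactly $TD$ periods between them. Consider chains that lie in $2,\dots,T-1$ and are separated by at least $TD$ periods. A commitment is *regular* if it is offline outside the chains and, in each chain, is online either throughout or exactly at the peaks. These two modes use $1$ and $\omega+1$ start-ups. Put

$$S=\min(SU,SD),\qquad\delta=\overline P-\max(SU,SD),\qquad\eta=\min(S,\delta/2)>0.$$

**Claim 2.** For each $B>0$ there are margins of size $O(B)$ under which all regular commitments have the same optimal profit, and every other commitment earns at least $B\eta$ less.

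*Proof of Claim 2.* Give the peaks margin $B$, and all other periods nonpositive margins. In those other periods $p_t=0$ is optimal. Since $\underline P>0$, we can thus impose any nonnegative *charge* for being online there. An online peak $t$ earns

$$B\big[S+(SD-S)u_{t-1}+(SU-S)u_{t+1}+\delta u_{t-1}u_{t+1}\big].$$

Each peak imposes the following charges on its neighbours. Charges on the same period are added.

| Position in the chain | Left neighbour | Right neighbour |
|---|---|---|
| interior peak | $B(SD-S+\delta/2)$ | $B(SU-S+\delta/2)$ |
| first peak | $B\overline P$ | $B(SU-S)$ |
| last peak | $B(SD-S)$ | $B\overline P$ |
| only peak | $B\overline P$ | $B\overline P$ |

Every period outside the chains carries an additional charge $BS$.

Consider the earnings of a peak net of its own charges. An offline peak nets at most 0. An online interior peak nets $BS-B\delta|u_{t-1}-u_{t+1}|/2$. Any other online peak nets $BS$ if its neighbours outside the chain are offline, and at most 0 otherwise.

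The profit is therefore at most $BS$ per peak. Equality holds exactly when all peaks are online, all periods outside the chains are offline, and $u_{t-1}=u_{t+1}$ at each interior peak. Otherwise at least $B\eta$ is lost. By the minimum down time, a gap between two online peaks is entirely online or entirely offline. Hence equality characterizes the regular commitments. **End of Claim 2.**

**Claim 3.** One can place a chain of weight $\omega_i$ for each item, together with chains of weight 0, and choose a rolling limit, so that a regular commitment satisfies the limit exactly when $x$ is feasible in (12). Here $x_i=1$ means that chain $i$ is online only at its peaks. The horizon has polynomial length.

*Proof of Claim 3.* Let $W=\sum_i(\omega_i+1)$. A *comb* consists of $W$ chains of weight 0, separated by $TD$ periods. Divide the horizon into blocks $0,\dots,m$, and each block into slots $0,\dots,m+1$ of equal length. A slot is long enough for a comb or for any item chain, with $TD$ spare periods at each end.

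For $i\ge1$, slot 0 of block $i$ holds the chain of item $i$. For $i\ge0$, slot $\kappa_i$ of block $i$ holds a comb, always at the same offset. We set $\kappa_i=m+1$ for $i<n$. For $i\ge n$ we set $\kappa_i=\kappa_{i-n}-1$ if $i\in Q$, and $\kappa_i=\kappa_{i-n}$ otherwise. Then $\kappa_i\ge1$. Let $L$ be the length of $n$ blocks, and let

$$K=(n+1)W+n+N.$$

A window of $L$ periods meets at most $n+1$ blocks. If $k\notin Q$, combs $k-n$ and $k$ are translates by $L$, so together they contribute at most $W$ start-ups to any window. Consequently, a window contains at most $nW$ comb start-ups, unless it meets both combs $k-n$ and $k$ for some $k\in Q$. The items contribute at most $W$ start-ups in total, so only such exceptional windows can violate the limit.

An exceptional window contains the item chains $k-n+1,\dots,k$ and meets no other item chain. Its number of start-ups is therefore at most

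$$(n+1)W+n+\sum_{i=k-n+1}^{k}\omega_ix_i.$$

The window beginning with slot $\kappa_{k-n}$ of block $k-n$ attains this value. The value is at most $K$ exactly when constraint $k$ of (12) holds. **End of Claim 3.**

Take $B=(1+\sum_i\rho_i)/\eta$, and add a charge $\rho_i$ to the period after the first peak of item chain $i$. A regular commitment now earns a constant plus $\sum_i\rho_ix_i$. Every other commitment earns at least 1 less than the feasible commitment $x=0$.

Finally, multiply all margins by an integer larger than $T(C^{NL}+C^{SU}+C^{SD})$. The neglected costs can then no longer reverse a profit difference that was at least 1. An optimal solution of (11) thus solves (12), and all numbers involved are polynomially bounded. □

### 5.2. Upper bounds

The next result shows how far the lower bounds can be improved. Its second part uses the shifting technique of Baker [2].

**Proposition 10.** *Suppose that each $D_\ell$ is given by a linear system of size polynomial in $\ell$. Let $\mathcal L=(K,L)$ be a rolling limit.*

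1. *$C_T[\mathcal L]$ has a linear extended formulation of size $T^{O(\min(K,\sqrt T))}$.*
2. *For every linear profit function and $0<\varepsilon<1$, a schedule satisfying $\mathcal L$ and earning at least $1-\varepsilon$ times the optimum can be found in time $T^{O(1/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* Fix the number $n\le T$ of runs. Constraints (1) and (3) link run $i$ only with runs $i\pm1$ and $i\pm K$. Choose the runs one at a time, and remember only those linked with a run not yet chosen. In the natural order, at most $K$ runs are remembered. If the runs are chosen one residue class modulo $K$ after another, at most $3\lceil n/K\rceil$ are remembered, namely those of the first, the previous and the current class.

With the better of the two orders, the feasible sequences of runs are the source–sink paths of an acyclic network of size

$$T^{O(\min(K,\lceil n/K\rceil))},\tag{13}$$

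whose arcs are labelled by runs. Join these networks in parallel over all $n$, with one unlabelled arc for $n=0$. For a unit flow, let $f_{se}$ be the flow on the arcs labelled $[s,e)$. The vectors $u,v,w$ are linear in $f$. Add the constraints $p=\sum p^{se}$ and $p^{se}\in f_{se}D(s,e)$, as in [9, 14]. Decomposing the flow into paths, and giving run $[s,e)$ the profile $p^{se}/f_{se}$, shows that this formulation is exact. This proves part 1.

For part 2, let $q=\lceil1/\varepsilon\rceil$ and cut the horizon into blocks of $L$ periods. The profit is a sum over runs. So for some residue $r$ modulo $q$, the runs of an optimal schedule that start in blocks congruent to $r$ earn at most $1/q$ of the optimum. Deleting them preserves feasibility. It therefore suffices to optimize, for each $r$, over the schedules with no start-up in those blocks.

The remaining blocks form groups of fewer than $q$ consecutive blocks, and no window of $L$ periods meets two groups. A group contains fewer than $qK$ start-ups. Compute the best profit of each run by linear programming. By (13), the best sequence of runs starting in a group, with given first start-up and last shut-down, is a longest path in a network of size $T^{O(q)}$. Different groups interact only through the minimum down time, so one more longest path computation combines them. □

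## 6. Conclusion

For a time-invariant unit, start-up limits are all or nothing. If a limit of two start-ups can be added to the convex hull without loss on every horizon, then so can every family of limits. If not, rolling limits exclude exact linear formulations of polynomial size, and the exchange property (4) decides between the two cases.

For *TC* with both capabilities below the maximum output, the boundary lies between $TU\ge2$ and $TU=1$. For longer start-up and shut-down capability trajectories it moves to $TU=\alpha+\beta$. With equal ramp rates below the operating range, no minimum up time is long enough. On the hard side, a rolling limit with fixed $K$ remains tractable, and a general rolling limit admits an approximation scheme, provided that the profiles have descriptions of polynomial size.
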